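\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Asymmetric Solutions of a Social Distancing Game:\\ Sharp Bounds on the Number of Behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who face the same risks during an epidemic often protect themselves differently. Kordonis, Lagos and Papavassilopoulos observed this numerically in an SIR game where the players do not know their infection state. They proved that, with $N$ decision periods, a Nash equilibrium uses at most $N+1$ different actions. We determine how far this bound can be improved, for both exact and approximate equilibria. Assume that the players share the removal rate and the initial condition, that the initial outbreak is below an explicit level, and that the absence of voluntary distancing is not an equilibrium in continuous time. For every such game with $N$ equal periods, the least number of behaviors in an $\varepsilon$-equilibrium, $0\le\varepsilon\le1$, is of order $\min\{N,\varepsilon^{-1/2}\}$, with constants depending on the game. In particular, every exact equilibrium splits identical players into a number of groups proportional to $N$. The lower bound covers arbitrary actions and average regret. The upper bound controls the regret of every player and needs none of the three assumptions. Finally, we give one symmetric game in which every equilibrium uses exactly $N+1$ actions, for every number $N$ of equal periods.
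\end{abstract}

\noindent\textbf{Keywords:} Social distancing, Nonatomic games, Asymmetric equilibria, Approximate equilibria, Lower bounds

\section{Introduction}

The course of an epidemic depends on how people adjust their contacts. Mathematical models usually describe this adjustment by dividing the population into a few groups, for example by age, and assigning one behavior to each group. This keeps the number of differential equations small. However, if the behaviors are to form an equilibrium, the number of groups is not entirely the modeler's choice.

Many game-theoretic models of social distancing look for a strategy shared by identical individuals \cite{Reluga,Elie,Schnyder}. For a game with SI dynamics and observed infection, Olson and Reluga \cite{Olson} recently proved that the equilibrium is unique and consists of a common bang-bang strategy. Other works examine partial distancing \cite{Toxvaerd}, complementarities in social activity \cite{McAdams}, and partial observation of the health state \cite{Doebeli}. Equilibria in which identical agents act at different times are known in vaccination games \cite{Laguzet} and in timing games \cite{Anderson}.

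The closest work, and our starting point, is that of Kordonis, Lagos and Papavassilopoulos \cite{KLP}. Their players choose a level of socialization in each of $N$ periods, without observing their infection state. They show that the costs are concave, the optimal actions have a threshold form, and the actions used in an equilibrium form a chain with at most $N+1$ elements. Their computations exhibit identical players with different behaviors. They do not give a lower bound on the number of behaviors, so it remained possible that a few groups would always suffice.

This paper shows that a few groups do not suffice, and finds the right number up to constant factors. We consider games in which the players have common infection parameters and the initial outbreak is small. In such a game, either nobody distancing is an equilibrium for all choices of decision times, or every profile with $K$ behaviors has average regret at least $cK^{-2}-CN^{-2}$ when there are $N$ equal periods. We also construct profiles with regret $O(K^{-2})$, uniformly in $N$. Thus, in the second case, the least number of behaviors in an $\varepsilon$-equilibrium is of order $\min\{N,\varepsilon^{-1/2}\}$. The assumptions hold for the parameters of the six-type example of \cite{KLP}.

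A related stream of research concerns approximate equilibria with small support in finite games \cite{Althofer,LMM,FNS}. The lower bounds there use games designed for that purpose, whereas ours holds for each game satisfying the assumptions. Nonatomic games have also been approximated by grouping players with similar parameters \cite{Jacquot}. Here the differences arise from the equilibrium itself, even when all the parameters coincide. Our upper bound uses the classical idea of quantization by cell averages \cite{Graf}, applied to the chain found in \cite{KLP}.

Section \ref{S:model} recalls the model and states the assumptions. Section \ref{S:regret} analyzes the regret of a single player. Section \ref{S:bounds} presents the lower and upper bounds, and Section \ref{S:examples} gives two examples. The longer proofs are collected in the Appendix.

\section{The Model}\label{S:model}

This section describes the game of \cite{KLP} and defines the number of behaviors of a profile.

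The players are indexed by $i\in[0,1)$, with the Lebesgue measure $\mu$. Player $i$ chooses an action $u^i:[0,T]\to[u_m,u_M]$, where $0<u_m<u_M\le1$. We write $\Delta=u_M-u_m$. Her probabilities of being susceptible and infected satisfy:
\begin{equation}\label{dyn}
\dot S^i=-ru^iS^iI^f,\qquad \dot I^i=ru^iS^iI^f-\alpha^iI^i,\qquad I^f(t)=\int_0^1u^i(t)I^i(t)\,di,
\end{equation}
where $r,\alpha^i>0$, $S^i(0)+I^i(0)\le1$, and $\int_0^1 I^i(0)\,di>0$. Let $\tilde u=\int_0^1u^i\,di$ and $\bar u=\kappa+\tilde u$, where $\kappa>0$. Given the profile $(u^i)$, the normalized cost of an action $v$ for player $i$ is:
\begin{equation}\label{cost}
J^i(v)=-b^ie^{-A(v)}-\int_0^Tv\,\bar u\,dt,\qquad A(v)=r\int_0^Tv\,I^f\,dt.
\end{equation}
Here $b^i=S^i(0)G^i/s^i>0$, where $G^i$ measures vulnerability and $s^i$ sociability. There are $M$ types, which occupy consecutive intervals of $[0,1)$. The parameters and the initial conditions are constant on each type, and the values of $b^i$ are $b_1<\dots<b_M$.

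Decisions are made at times $0=t_0<\dots<t_N=T$, and $h=\max_k(t_{k+1}-t_k)$. The grid is \emph{uniform} if $t_k=kT/N$. Denote by $U$ the set of actions that are constant on each period $[t_k,t_{k+1})$, and by $\hat U$ the set of all measurable actions. A \emph{grid profile} is a measurable profile with actions in $U$. The regrets in the game of \cite{KLP} and in its continuous-time version are:
\[
R^i=J^i(u^i)-\min_{v\in U}J^i(v),\qquad \hat R^i=J^i(u^i)-\inf_{v\in\hat U}J^i(v).
\]
Their averages are $H=\int_0^1R^i\,di$ and $\hat H=\int_0^1\hat R^i\,di$. The quantity $H$ is the one minimized in \cite{KLP} to compute equilibria.

\begin{definition}
A grid profile is an \emph{$\varepsilon$-equilibrium} if $H\le\varepsilon$, and a \emph{Nash equilibrium} if $H=0$. A profile has \emph{at most $K$ behaviors} if, up to a null set, the players can be divided into at most $K$ classes, each consisting of players with the same type and the same action.
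\end{definition}

\begin{remark}
With $K$ behaviors, \eqref{dyn} reduces to $2K$ scalar equations. A profile with exactly $K$ behaviors uses between $K/M$ and $K$ different actions.
\end{remark}

We use the following known result (Propositions 1--4 and Corollary 2 in the arXiv version of \cite{KLP}).

\begin{proposition}[\cite{KLP}]\label{P:KLP}
A Nash equilibrium exists for every grid. In every Nash equilibrium, after relabeling the players within each type and modifying a null set, there is a $\rho\in[0,1]^N$ such that the action in period $k$ is:
\begin{equation}\label{chain}
u^i_k=u_M\ \text{ if } i<\rho_k,\qquad u^i_k=u_m\ \text{ if } i\ge\rho_k.
\end{equation}
In particular, there are at most $N+1$ different actions and at most $N+M$ behaviors.
\end{proposition}

The lower bound needs three assumptions. They are imposed only where we say so.

\medskip\noindent\textbf{Assumption 1} \textit{(Common infection parameters):} All the players have $\alpha^i=\alpha$, $S^i(0)=S_0>0$ and $I^i(0)=I_0>0$.

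\medskip
Under Assumption 1, let $(S^\circ,I^\circ)$ be the solution of \eqref{dyn} when everybody always plays $u_M$, and let:
\[
w^\circ(t)=\frac{\kappa+u_M}{u_MI^\circ(t)}.
\]

\noindent\textbf{Assumption 2} \textit{(Small initial outbreak):} $rb_M<w^\circ(0)$, that is, $I_0<(\kappa+u_M)/(rb_Mu_M)$.

\medskip\noindent\textbf{Assumption 3} \textit{(Incentive to distance):} The profile in which everybody always plays $u_M$ has $\hat H>0$.

\begin{remark}
Assumption 1 holds in every symmetric game, and it allows differences in vulnerability and sociability. Assumption 2 implies that nobody wants to distance at time $0$. If Assumption 3 fails, then $u^i\equiv u_M$ is a Nash equilibrium on every grid, and $M$ behaviors suffice.
\end{remark}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the parameters of the game, including $T$, but not on the grid or the profile. The length of a set of times $E$ is denoted by $|E|$.

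\section{Analysis of the Regret of Each Player}\label{S:regret}

In this section, we derive quantitative versions of the threshold property of \cite{KLP}. For a given profile, define:
\[
w(t)=\bar u(t)/I^f(t),\qquad \lambda^i=rb^ie^{-A(u^i)}.
\]
The ratio $w$ compares the benefit of socialization with the exposure it causes. The \emph{threshold} $\lambda^i$ is the marginal cost of exposure for player $i$. To first order, she prefers $u_M$ when $w>\lambda^i$ and $u_m$ when $w<\lambda^i$. We measure her violation of this rule by:
\begin{equation}\label{qdef}
q^i=(w-\lambda^i)^+(u_M-u^i)+(\lambda^i-w)^+(u^i-u_m),\qquad q(t)=\int_0^1q^i(t)\,di.
\end{equation}

\begin{lemma}\label{L:regret}
For every profile and every player $i$:
\begin{itemize}
\item[(i)] $\int_0^Tq^i\,dt\le C\hat R^i$. Consequently, $\int_0^Tq\,dt\le C\hat H$.
\item[(ii)] For all $\delta\ge0$, $\big|\{t:|w(t)-\lambda^i|\le\delta\}\big|\le C\big(\delta+(\hat R^i)^{1/2}\big)$.
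\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{A:regret}. \end{proof}

\begin{remark}
Part (ii) says that a player with small regret cannot be almost indifferent for long. Otherwise, since her cost is concave, she would gain either by going out at all these times or by staying home at all of them.
\end{remark}

The next lemma shows that the grid affects the regret only to second order.

\begin{lemma}\label{L:grid}
For every grid profile and every player, $R^i\le\hat R^i\le R^i+Ch^2$.
\end{lemma}
\begin{proof} See Appendix \ref{A:grid}. \end{proof}

\section{Bounds on the Number of Behaviors}\label{S:bounds}

\subsection{Lower Bound}

The following theorem is the main result. It does not require the actions to be bang-bang or to form a chain.

\begin{theorem}\label{T:lower}
Under Assumptions 1--3, there are $c,C>0$ such that, for all $K$:
\begin{itemize}
\item[(i)] Every profile with actions in $\hat U$ and at most $K$ behaviors has $\hat H\ge cK^{-2}$.
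\item[(ii)] On any grid, every grid profile with at most $K$ behaviors has $H\ge cK^{-2}-Ch^2$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{A:lower}. \end{proof}

The idea of the proof is as follows. When distancing begins, most players still have nearly the same probability of being infected. Since $\kappa>0$, the withdrawal of a class then raises $w$, which makes withdrawal less attractive. For a class of mass $\ell$ that withdraws at this stage, there is a time interval of length of order $\ell$ on which neither extreme action agrees with the value of $w$ that it produces. The class can remove this conflict by using an intermediate action, which keeps $w$ at its threshold. By Lemma \ref{L:regret}(ii), this causes a regret of order $\ell^2$. The conflict can also be shifted to other players, but we show that in every case the population loses at least $c\ell^3$. There are $K$ such contributions, with $\ell$ of order $1/K$.

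\begin{remark}
Assumption 2 cannot simply be dropped. If $rb_1e^{-rT}>(\kappa+u_M)e^{\alpha T}/(u_mI_0)$, then $\lambda^i>w$ for every profile. In this case Assumption 3 holds, but $u^i\equiv u_m$ is an equilibrium on every grid.
\end{remark}

\subsection{Upper Bound and the Sharp Order}

We next merge neighboring players of an equilibrium and give each group its average action. Assumptions 1--3 are not needed for this construction.

\begin{theorem}\label{T:upper}
For every grid and every integer $n\ge1$, there is a grid profile with at most $n+M-1$ behaviors such that, for all $i$:
\[
R^i\le\frac{4b_M\,rT\,(2+rT)\,e^{2rT}}{n^2}.
\]
The actions of this profile may take values strictly between $u_m$ and $u_M$.
\end{theorem}
\begin{proof} See Appendix \ref{A:upper}. \end{proof}

Let $K(N,\varepsilon)$ be the least number of behaviors in an $\varepsilon$-equilibrium on the uniform grid with $N$ periods. We use the convention $0^{-1/2}=\infty$.

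\begin{corollary}\label{C:main}
Under Assumptions 1--3, for all $N\ge1$ and $\varepsilon\in[0,1]$:
\[
c\min\{N,\varepsilon^{-1/2}\}\le K(N,\varepsilon)\le C\min\{N,\varepsilon^{-1/2}\}.
\]
The same bounds hold if $R^i\le\varepsilon$ is required for every player. In particular, in every Nash equilibrium on this grid, the players of some type use at least $cN/M$ different actions.
\end{corollary}
\begin{proof}
Theorem \ref{T:lower}(ii) gives $cK^{-2}\le\varepsilon+CN^{-2}$, which implies the lower bound. Proposition \ref{P:KLP} gives zero regret with $N+M$ behaviors. For $\varepsilon>0$, Theorem \ref{T:upper} gives $R^i\le\varepsilon$ for all $i$ with at most $M+C\varepsilon^{-1/2}$ behaviors.
\end{proof}

\begin{remark}
Take a symmetric game satisfying Assumptions 2 and 3, and set $K=1$ in Theorem \ref{T:lower}. On all sufficiently fine grids, the regret of every common action is bounded away from zero. Thus, a representative player with a deterministic action cannot describe an equilibrium, even in the limit $N\to\infty$. In continuous time, no equilibrium has finitely many behaviors.
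\end{remark}

\section{Examples}\label{S:examples}

Subsection \ref{S:single} shows that the bound $N+1$ is attained exactly. Subsection \ref{S:many} verifies Assumptions 1--3 for an example of \cite{KLP}.

\subsection{A Single Type with $N+1$ Actions}\label{S:single}

Consider the symmetric game with:
\begin{equation}\label{par}
r=1,\quad \alpha=0.1,\quad u_m=0.5,\quad u_M=1,\quad \kappa=3,\quad b=500,\quad S_0=0.99,\quad I_0=0.01,\quad T=0.25.
\end{equation}
In this game distancing is already under way at time $0$, so Assumption 2 fails and we argue directly. Note that the parameters do not depend on $N$.

\begin{proposition}\label{P:exact}
For every $N\ge1$, every Nash equilibrium of \eqref{par} on the uniform grid satisfies $1>\rho_0>\dots>\rho_{N-1}>0$. Hence, it uses exactly $N+1$ different actions.
\end{proposition}
\begin{proof} See Appendix \ref{A:exact}. \end{proof}

\subsection{An Example with Six Types}\label{S:many}

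Section 5.2 of \cite{KLP} uses $r=0.4$, $\alpha=1/6$, $u_m=0.4$, $u_M=0.8$, $\kappa=3$, $I_0=10^{-4}$ and $T=364$ days. We take $S_0=1-I_0$. The types differ only in vulnerability, and $b_M=3200S_0$. Thus Assumption 1 holds. Assumption 2 also holds, since $rb_Mu_MI_0<0.11<3.8$.

By Lemma \ref{L:regret}(i), Assumption 3 holds if, for some $t$:
\begin{equation}\label{suff}
rb_M\frac{S^\circ(T)}{S_0}\,u_MI^\circ(t)>\kappa+u_M.
\end{equation}
The trajectory satisfies $I^\circ=1-S^\circ+\frac{\alpha}{ru_M^2}\ln(S^\circ/S_0)$. The right-hand side is negative at $S^\circ=1/3$, so $S^\circ(T)>1/3$. While $S^\circ\ge0.9$ we have $\dot I^\circ\ge0.06\,I^\circ$. Since $I_0e^{0.06T}>1$, the value $S^\circ=0.9$ is reached before $T$, and at that time $I^\circ>0.03$. The left-hand side of \eqref{suff} then exceeds $10$, while the right-hand side is $3.8$. Therefore, Corollary \ref{C:main} applies.

\section{Conclusion}

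This paper studied the number of behaviors in the social distancing game of \cite{KLP}. Under Assumptions 1--3, the least number of behaviors in an $\varepsilon$-equilibrium with $N$ equal periods is of order $\min\{N,\varepsilon^{-1/2}\}$. In these games, different behavior among identical players is a feature of every equilibrium once the decisions are frequent enough. We also showed that the general bound of $N+1$ actions cannot be lowered for any $N$.

Several questions remain. First, the constant in Theorem \ref{T:lower} comes from a compactness argument, and an explicit value would be useful for realistic horizons. Second, one can ask for the corresponding classification without Assumption 1. Finally, it would be interesting to know whether regular testing reduces the number of behaviors needed.

\appendix
\section{Appendix: Proofs of the Results}

\subsection{Preliminary Estimates}

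For every profile, $S^i,I^i\in[0,1]$, $I^i(t)\ge I^i(0)e^{-\alpha^iT}$ and $|\dot I^i|\le r+\alpha^i$. Hence:
\[
c\le I^f\le1,\qquad 0\le A(v)\le rT,\qquad rb_1e^{-rT}\le\lambda^i\le rb_M.
\]
Let $A^i(t)=r\int_0^tu^iI^f\,ds$. Then $S^i(t)=S^i(0)e^{-A^i(t)}$, and integrating the equation for $S^i+I^i$ gives:
\begin{equation}\label{affine}
I^i(t)=\big(S^i(0)+I^i(0)\big)e^{-\alpha^it}-S^i(t)+\alpha^i\int_0^te^{-\alpha^i(t-s)}S^i(s)\,ds.
\end{equation}
Thus, for a fixed type, $I^i(t)$ is an affine function of the path $S^i$, with Lipschitz constant $2$ for the supremum norm on $[0,t]$. It is also $2$-Lipschitz in the path $A^i$.

Now suppose that Assumption 1 holds, and define:
\[
D^i(t)=\int_0^t(u_M-u^i)\,ds,\qquad D(t)=\int_0^1D^i(t)\,di,\qquad Y(t)=\int_0^t|I^f-u_MI^\circ|\,ds.
\]
By \eqref{affine}, $|I^i-I^\circ|\le2r(D^i+Y)$. Hence $\dot Y\le\dot D+2r(D+Y)$. Since $D$ is nondecreasing, Gronwall's inequality gives:
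\begin{equation}\label{stab}
Y(t)\le CD(t),\qquad |I^i(t)-I^\circ(t)|\le C\big(D^i(t)+D(t)\big),\qquad \int_0^t|w-w^\circ|\,ds\le CD(t).
\end{equation}

\subsection{Proof of Lemma \ref{L:regret}}\label{A:regret}

On $[0,rT]$, the second derivative of $A\mapsto-b^ie^{-A}$ is at most $-b_1e^{-rT}$. By Taylor's formula, for every $v\in\hat U$:
\begin{equation}\label{taylor}
\hat R^i\ge J^i(u^i)-J^i(v)\ge\int_0^T(v-u^i)(w-\lambda^i)I^f\,dt+c\big(A(v)-A(u^i)\big)^2.
\end{equation}

(i) Choose $v=u_M$ where $w>\lambda^i$, and $v=u_m$ elsewhere. The integral in \eqref{taylor} equals $\int_0^Tq^iI^f\,dt$, and $I^f\ge c$.

(ii) Let $E=\{t:|w-\lambda^i|\le\delta\}$. Let $v^+$ and $v^-$ coincide with $u^i$ outside $E$, and equal $u_M$ and $u_m$, respectively, on $E$. Then $A(v^+)-A(v^-)\ge c|E|$, so one of them satisfies $|A(v)-A(u^i)|\ge c|E|/2$. For this action, \eqref{taylor} gives $\hat R^i\ge-\delta|E|+c|E|^2$. Solving for $|E|$ completes the proof. \qed

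\subsection{Proof of Lemma \ref{L:grid}}\label{A:grid}

The first inequality follows from $U\subset\hat U$. The set $\hat U$ is weak-$*$ compact in $L^\infty$ and $J^i$ is weak-$*$ continuous, so there is a minimizer $v\in\hat U$. A single player does not affect $I^f$ or $\bar u$. Thus Lemma \ref{L:regret} applies to $v$, with zero regret and threshold $\lambda=rb^ie^{-A(v)}$.

Within each period the profile is constant in time, so $I^f$ and $w$ are Lipschitz there, with constant $C$. If $w-\lambda$ has no zero in a period, then $v$ is almost everywhere constant in it, by Lemma \ref{L:regret}(i). In each remaining period we have $|w-\lambda|\le Ch$. By Lemma \ref{L:regret}(ii), the remaining periods have total length at most $Ch$.

Let $\bar v\in U$ be obtained by averaging $v$ over each period. Then $\int_0^T\bar v\,\bar u\,dt=\int_0^Tv\,\bar u\,dt$, and:
\[
|A(\bar v)-A(v)|=r\Big|\sum_k\int_{t_k}^{t_{k+1}}(\bar v-v)\big(I^f(t)-I^f(t_k)\big)\,dt\Big|\le Ch^2.
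\]
Therefore, $J^i(\bar v)\le J^i(v)+Ch^2$. \qed

\subsection{Proof of Theorem \ref{T:lower}}\label{A:lower}

Part (ii) follows from part (i) and Lemma \ref{L:grid}. Suppose that (i) is false. Then there is a sequence of profiles, with at most $K$ behaviors, along which:
\begin{equation}\label{contra}
K^2\hat H\to0.
\end{equation}
We omit the index of the sequence, on which $K$ may depend. The notation $o(1)$ and the word ``eventually'' refer to this sequence, and are uniform in the players. Note that $\hat H\to0$ and, by Lemma \ref{L:regret}(i), $\int_0^Tq\,dt\to0$.

In each profile, relabel the players so that the classes are intervals and $i\mapsto\lambda^i$ is nondecreasing. The original positions of the types play no role below. Passing to a subsequence, the distribution of $\lambda^i$ converges weakly to a probability measure $\nu$. Let $\lambda^*$ be the largest point of its support. Then, for every $\zeta>0$:
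\begin{equation}\label{top}
\mu\{i:\lambda^i>\lambda^*+\zeta\}\to0,\qquad \liminf\mu\{i:\lambda^i>\lambda^*-\zeta\}>0.
\end{equation}
By Assumption 2, $\lambda^*<w^\circ(0)$. Define $\tau=\inf\{t\in[0,T]:w^\circ(t)<\lambda^*\}>0$, with $\tau=T$ if this set is empty.

We will choose small positive numbers $\sigma,\zeta,\beta,\eta$, in this order. They stay fixed along the sequence.

\medskip\noindent\textit{Step 1: There is almost no distancing before $\tau$, and $\tau<T$.}
By \eqref{stab}, $I^f\le\tilde uI^\circ+CD$. Since $\kappa>0$, the derivative of $z\mapsto z/(\kappa+z)$ is bounded below by a positive constant on $[u_m,u_M]$. Therefore:
\begin{equation}\label{invw}
\frac1w\le\frac1{w^\circ}-c\,(u_M-\tilde u)+CD.
\end{equation}
Fix $\xi>0$ and let $t\le\tau$, so that $w^\circ(t)\ge\lambda^*$. If $w(t)\le\lambda^*+2\xi$, then \eqref{invw} gives $u_M-\tilde u\le C(D+\xi)$. If $w(t)>\lambda^*+2\xi$, then \eqref{qdef} gives $u_M-\tilde u\le q/\xi+\mu\{i:\lambda^i>\lambda^*+\xi\}$. In both cases:
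\[
\dot D\le CD+C\xi+q/\xi+o(1).
\]
Gronwall's inequality yields $\limsup D(\tau)\le C\xi$. Since $\xi$ is arbitrary:
\begin{equation}\label{Dtau}
D(\tau)\to0.
\end{equation}

Suppose that $\tau=T$. By \eqref{stab} and \eqref{Dtau}, $\bar u\to\kappa+u_M$ and $I^f\to u_MI^\circ$ in $L^1(0,T)$. Hence the cost functions of the types converge, uniformly on $\hat U$, to those of the profile $u^i\equiv u_M$. Also, $\int_0^1|J^i(u^i)-J^i(u_M)|\,di\le CD(T)\to0$. Since $\hat H\to0$, the profile $u^i\equiv u_M$ has zero average regret. This contradicts Assumption 3.

Thus $0<\tau<T$ and $w^\circ(\tau)=\lambda^*$. The growth rate $\dot I^\circ/I^\circ=ru_M^2S^\circ-\alpha$ is strictly decreasing, and $I^\circ$ exceeds $I^\circ(\tau)$ at some later time. So the growth rate is positive at $\tau$. It follows that $w^\circ$ is strictly decreasing on $[0,\tau+2\sigma]$ for all small $\sigma>0$.

\medskip\noindent\textit{Step 2: Near $\tau$, few players have a low probability of being infected.}
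Call player $i$ \emph{regular} if $I^i(\tau)\ge I^\circ(\tau)-\sigma$. We have $\lambda^*I^\circ(\tau)=1+\kappa/u_M\ge1+\kappa$ and $|\dot I^i|\le r+\alpha$. Hence we can fix $\sigma$ so small that $\Omega=[\tau-\sigma,\tau+2\sigma]\subset(0,T)$, that $w^\circ$ is strictly decreasing on $[0,\tau+2\sigma]$, and that:
\begin{equation}\label{regular}
\lambda I^i(t)-1\ge\kappa/2\qquad\text{for all regular } i,\quad t\in\Omega,\quad \lambda\ge\lambda^*-\sigma.
\end{equation}

Consider a player with $\lambda^i\le\lambda^*+3\zeta$ and $\hat R^i\le\zeta^2$. When $w>\lambda^*+4\zeta$, we have $u_M-u^i\le q^i/\zeta$. By \eqref{stab} and \eqref{Dtau}, $w\to w^\circ$ in $L^1(0,\tau)$. Thus, Lemma \ref{L:regret}(i) gives:
\[
D^i(\tau)\le C\zeta+\big|\{t\le\tau:w\le\lambda^*+4\zeta\}\big|\le C\zeta+\big|\{t\le\tau:w^\circ\le\lambda^*+5\zeta\}\big|+o(1).
\]
The first two terms on the right tend to zero with $\zeta$. By \eqref{stab}, we can fix $\zeta\in(0,\sigma)$ such that eventually all these players are regular. Every irregular player then belongs to one of the sets:
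\[
B_1=\{i:\hat R^i>\zeta^2\},\qquad B_2=\{i:\lambda^i>\lambda^*+3\zeta\}.
\]
From now on, constants may also depend on $\sigma$ and $\zeta$. By Markov's inequality and \eqref{top}, $\mu(B_1)\le C\hat H$ and $\mu(B_2)\to0$.

Fix $\beta\in(0,\zeta)$ such that:
\begin{equation}\label{beta}
w^\circ(\tau-\sigma)\ge\lambda^*+2\beta,\qquad w^\circ(\tau+\sigma)\le\lambda^*-2\beta.
\end{equation}
Let $X=[1-2\eta,1-\eta]$. By \eqref{top}, for every small enough $\eta>0$ we eventually have:
\begin{equation}\label{X}
|\lambda^x-\lambda^*|\le\beta\qquad\text{for all }x\in X.
\end{equation}
In particular, \eqref{regular} applies with $\lambda=\lambda^x$, and every irregular player $i\le1-\eta$ lies in $B_1$. The constants in Steps 3 and 4 do not depend on $\eta$.

\medskip\noindent\textit{Step 3: The incentive of the marginal player.}
For $x\in X$, let $v_x^i=u_M$ if $i<x$ and $v_x^i=u_m$ otherwise. Define:
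\begin{equation}\label{Gdef}
\Gamma(t,x)=\kappa+\int_0^1v_x^i\big(1-\lambda^xI^i(t)\big)\,di.
\end{equation}
This is the value that $\bar u-\lambda^xI^f$ would take, at the current infection probabilities, if exactly the players below $x$ played $u_M$. Although $w$ may be discontinuous, $\Gamma$ is Lipschitz in $t$, with constant $L=rb_M(r+\alpha)$. Subtracting the actual value of $\bar u-\lambda^xI^f$, we get:
\begin{equation}\label{Gid}
\Gamma(t,x)=(w-\lambda^x)I^f-\int_0^x(u_M-u^i)(\lambda^xI^i-1)\,di+\int_x^1(u^i-u_m)(\lambda^xI^i-1)\,di.
\end{equation}
We claim that eventually, for all $t\in\Omega$, $x,x'\in X$ and $\delta\in(0,1]$:
\begin{align}
x<x'\quad&\Longrightarrow\quad \Gamma(t,x)-\Gamma(t,x')\ge\tfrac12\kappa\Delta(x'-x)-C\hat H,\label{mono}\\
w(t)\le\lambda^x-\delta\quad&\Longrightarrow\quad \Gamma(t,x)\le C\big(q(t)/\delta+\hat H\big),\label{minus}\\
w(t)\ge\lambda^x+\delta\quad&\Longrightarrow\quad \Gamma(t,x)\ge-C\big(q(t)/\delta+\hat H\big).\label{plus}
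\end{align}
We use repeatedly that $-1\le\lambda^xI^i-1\le C$ for all players.

To prove \eqref{mono}, write:
\[
\Gamma(t,x)-\Gamma(t,x')=(\lambda^{x'}-\lambda^x)\int_0^1v_{x'}^iI^i\,di+\Delta\int_x^{x'}(\lambda^xI^i-1)\,di.
\]
The first term is nonnegative, and the last integrand is at least $\kappa/2$ outside $B_1$.

For \eqref{minus}, the first term of \eqref{Gid} is negative. The second term, including its sign, is at most $\mu(B_1)$, by \eqref{regular}. Every $i\ge x$ has $\lambda^i-w\ge\delta$, so the third term is at most $Cq/\delta$.

For \eqref{plus}, every $i<x$ has $w-\lambda^i\ge\delta$, so the second term of \eqref{Gid} is at least $-Cq/\delta$. In the third term, regular players contribute nonnegatively. Thus:
\[
\Gamma(t,x)\ge(w-\lambda^x)I^f-\int_{B_2}(u^i-u_m)\,di-Cq/\delta-C\hat H.
\]
If $w\le\lambda^*+2\zeta$, the first term is positive and the integral is at most $q/\zeta\le Cq/\delta$. If $w>\lambda^*+2\zeta$, the first term is at least $c\zeta$, by \eqref{X}. It then eventually exceeds $\mu(B_2)$, which bounds the integral. This proves \eqref{plus}.

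\medskip\noindent\textit{Step 4: For every $x\in X$, the function $\Gamma(\cdot,x)$ has a zero in $[\tau-\sigma,\tau+\sigma]$.}
From \eqref{Gdef}, \eqref{stab} and $1-x\le2\eta$, we obtain:
\begin{equation}\label{Gfree}
\big|\Gamma(t,x)-u_MI^\circ(t)\big(w^\circ(t)-\lambda^x\big)\big|\le C\big(\eta+D(t)\big).
\end{equation}
Combining with \eqref{Dtau}, \eqref{beta} and \eqref{X} gives:
\begin{equation}\label{left}
\Gamma(\tau-\sigma,x)\ge c\beta-C\eta-o(1).
\end{equation}

Suppose that $\Gamma(t,x)>0$ for all $t\in[\tau,\tau+\sigma]$, and let $d(t)=\int_0^x(u_M-u^i)\,di$. If $w\ge\lambda^x+\eta$, then $d\le q/\eta$. If $w<\lambda^x+\eta$, then \eqref{Gid} and \eqref{regular} give:
\[
0<\Gamma(t,x)\le\eta-\tfrac12\kappa d+C\hat H+C\eta.
\]
In both cases, $\dot D\le d+2\eta\le q/\eta+C(\eta+\hat H)$. Integrating and using \eqref{Dtau}, we get $D(\tau+\sigma)\le C\eta+o(1)$. Then \eqref{Gfree}, \eqref{beta} and \eqref{X} imply:
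\begin{equation}\label{right}
\Gamma(\tau+\sigma,x)\le-c\beta+C\eta+o(1).
\end{equation}

Fix $\eta$ so small that eventually \eqref{X} holds, the right-hand side of \eqref{left} is positive, and that of \eqref{right} is negative. The supposition is then impossible. By continuity, for each $x\in X$ there is a $t_x\in[\tau-\sigma,\tau+\sigma]$ with $\Gamma(t_x,x)=0$.

\medskip\noindent\textit{Step 5: Adding up the regrets.}
Divide $X$ into $2K$ intervals of length $\ell=\eta/(2K)$. By \eqref{contra}, $\hat H=o(\ell^2)$. The function $i\mapsto\lambda^i$ has at most $K-1$ jumps. So we can select $K$ of these intervals such that it is constant on the interior of each.

Put $\gamma=\kappa\Delta/32$ and $\theta=\min\{\sigma,\gamma/L\}$. For the midpoint $x$ of a selected interval, define $E_x=[t_x,t_x+\theta\ell]\subset\Omega$. Then $|\Gamma(t,x)|\le\gamma\ell$ for $t\in E_x$. By \eqref{mono}, eventually:
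\[
\Gamma(t,y)-\Gamma(t,y')\ge8\gamma(y'-y)\qquad\text{for } t\in\Omega,\quad y,y'\in X,\quad y'-y\ge\ell/4.
\]
This has two consequences. First, the sets $E_x$ are pairwise disjoint, because different midpoints are at least $\ell$ apart. Second, for $t\in E_x$:
\begin{equation}\label{gap}
\Gamma(t,x-\ell/4)\ge\gamma\ell,\qquad \Gamma(t,x+\ell/4)\le-\gamma\ell.
\end{equation}

Let $C_0$ be the constant of Lemma \ref{L:regret}(ii), and set $\delta=\ell\min\{1,\theta/(4C_0)\}$. The players $x-\ell/4$, $x$ and $x+\ell/4$ have the same threshold. Apply \eqref{minus} at $x-\ell/4$ and \eqref{plus} at $x+\ell/4$. With \eqref{gap} and $\hat H=o(\ell)$, we eventually get:
\begin{equation}\label{cost_t}
t\in E_x\ \text{ and }\ |w(t)-\lambda^x|>\delta\quad\Longrightarrow\quad q(t)\ge c\ell\delta.
\end{equation}

For each selected interval there are two cases.
\begin{itemize}
\item Every player in its interior has $\hat R^i\ge\delta^2$. Then the interval contributes at least $\ell\delta^2\ge c\ell^3$ to $\hat H$.
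\item Some player in its interior has $\hat R^i<\delta^2$. By Lemma \ref{L:regret}(ii), the set $\{t:|w-\lambda^x|\le\delta\}$ has length at most $2C_0\delta\le|E_x|/2$. Then \eqref{cost_t} gives $\int_{E_x}q\,dt\ge c\ell^3$.
\end{itemize}
The interiors of the selected intervals are disjoint, and so are the sets $E_x$. Summing and using Lemma \ref{L:regret}(i), we conclude that eventually:
\[
C\hat H\ge\hat H+\int_0^Tq\,dt\ge cK\ell^3=\frac{c\,\eta^3}{8K^2}.
\]
This contradicts \eqref{contra}. \qed

\subsection{Proof of Theorem \ref{T:upper}}\label{A:upper}

Take a Nash equilibrium of the form \eqref{chain}. Each of its classes has positive mass, so every player has zero regret. Write $\rho(t)=\rho_k$ for $t\in[t_k,t_{k+1})$, and define:
\[
\varphi(i)=i+\frac1T\big|\{t:\rho(t)\le i\}\big|\in[0,2).
\]
This function is increasing and right-continuous. Divide the players according to which of the intervals $[2(j-1)/n,2j/n)$, $j=1,\dots,n$, contains $\varphi(i)$. Divide them further at the boundaries of the types. We obtain at most $n+M-1$ intervals of positive length, which we call cells. They have the following properties:
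\begin{itemize}
\item[(a)] Each cell has mass at most $2/n$.
\item[(b)] Two players $i,i'$ of the same cell satisfy $\int_0^T|u^i-u^{i'}|\,dt\le2T/n$.
\item[(c)] At each time, $u^i(t)$ is constant in $i$ on all the cells except at most one.
\end{itemize}

In the new profile, the players of a cell $P$ use the action $u^P=\mu(P)^{-1}\int_Pu^i\,di\in U$. This leaves $\bar u$ unchanged. We estimate the change in $I^f$.

Let $A^P,S^P,I^P$ be the trajectories of a player of $P$ who uses $u^P$ against the \emph{original} $I^f$. Then $A^P(t)$ is the average of $A^i(t)$ over $P$. By (b), $|A^i(t)-A^P(t)|\le a$ for $i\in P$, where $a=2rT/n$. Taylor's formula gives:
\begin{equation}\label{jensen}
0\le\frac1{\mu(P)}\int_Pe^{-A^i(t)}\,di-e^{-A^P(t)}\le\frac{a^2}2.
\end{equation}
By \eqref{affine}, it follows that $|I^i-I^P|\le2a$ on $P$ and $\big|\int_P(I^i-I^P)\,di\big|\le\mu(P)a^2$. Now write:
\[
I^f-\sum_P\mu(P)u^PI^P=\sum_P\int_P(u^i-u^P)(I^i-I^P)\,di+\sum_Pu^P\int_P(I^i-I^P)\,di.
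\]
By (c), the first sum on the right has at most one nonzero term. Using (a), the whole expression is bounded in absolute value by:
\[
\omega=\frac{4a}n+a^2=\frac{4rT(2+rT)}{n^2}.
\]

Let $I^f_{\rm new}$ be generated by the new profile, and put $Z(t)=\int_0^t|I^f_{\rm new}-I^f|\,ds$. By \eqref{affine}, the new infection probability of cell $P$ differs from $I^P(t)$ by at most $2rZ(t)$. Hence $\dot Z\le\omega+2rZ$, and $2rZ(T)\le\omega(e^{2rT}-1)$.

Against the original profile, all the actions $u^i$, $i\in P$, are optimal for the type of $P$. By \eqref{jensen}, the regret of $u^P$ against that profile is at most $b_Ma^2/2\le b_M\omega$. Passing to the new profile changes the cost of any action by at most $b_MrZ(T)$. Therefore, the new regret is at most $b_M\omega+2b_MrZ(T)\le b_M\omega e^{2rT}$. \qed

\subsection{Proof of Proposition \ref{P:exact}}\label{A:exact}

For every profile, Gronwall's inequality gives $I_0e^{-\alpha t}\le I^i(t)\le I_0e^{rt}$. With the parameters \eqref{par}, we get $A(u^i)\le0.013/4$ and:
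\[
0.0097\le I^i\le0.013,\qquad S^i\ge0.98,\qquad 498\le\lambda^i\le500.
\]
Take an equilibrium of the form \eqref{chain}, and let $w_k=h\,\bar u(t_k)\big/\int_{t_k}^{t_{k+1}}I^f\,dt$. The first-order conditions are:
\begin{equation}\label{foc}
u^i_k=u_M\ \Longrightarrow\ w_k\ge\lambda^i,\qquad\quad u^i_k=u_m\ \Longrightarrow\ w_k\le\lambda^i.
\end{equation}
If $\rho_k=1$, then $w_k\le4/0.0097<498$. If $\rho_k=0$, then $w_k\ge3.5/0.0065>500$. Both contradict \eqref{foc}, so $0<\rho_k<1$ for all $k$.

We claim that:
\begin{equation}\label{drop}
\rho_{k+1}\ge\rho_k\quad\Longrightarrow\quad w_{k+1}\le e^{-h/10}w_k.
\end{equation}
Assume that $\rho_{k+1}\ge\rho_k$, and let $\Psi(t)=\int_0^1u^i_kI^i(t)\,di$. Then $I^f=\Psi$ in period $k$, and $I^f=\Psi+\Delta\int_{\rho_k}^{\rho_{k+1}}I^i\,di\ge\Psi$ in period $k+1$. Hence, in both periods:
\[
\dot\Psi\ge(0.98\,ru_m^2-\alpha)\Psi\ge\Psi/10.
\]
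Furthermore, $\bar u(t_{k+1})=\bar u(t_k)+\Delta(\rho_{k+1}-\rho_k)$ and $I^i\ge0.0097>0.013/3.5\ge\Psi/\bar u(t_k)$. Thus, for $t$ in period $k$:
\[
\frac{I^f(t+h)}{\bar u(t_{k+1})}\ge\frac{\Psi(t+h)}{\bar u(t_k)}\ge e^{h/10}\frac{I^f(t)}{\bar u(t_k)}.
\]
Integrating over the period proves \eqref{drop}.

If $\rho_{k+1}>\rho_k$, then \eqref{foc}, applied to a player between these two values, gives $w_k\le w_{k+1}$. This contradicts \eqref{drop}. So $\rho_k$ is nonincreasing in $k$.

Finally, suppose that some value $x$ is taken by $\rho$ in exactly $m\ge2$ periods. These periods are consecutive, say $k,\dots,k+m-1$. Choose players $i<x<i'$ so close to $x$ that their actions differ only in these periods. There, $i$ plays $u_M$ and $i'$ plays $u_m$. By \eqref{drop} and \eqref{foc}:
\[
e^{(m-1)h/10}\le\frac{w_k}{w_{k+m-1}}\le\frac{\lambda^{i'}}{\lambda^i}=e^{A(u^i)-A(u^{i'})}\le e^{0.0065\,mh}.
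\]
This is impossible for $m\ge2$. Therefore, the $N$ values $\rho_k$ are distinct and lie in $(0,1)$. They divide the players into $N+1$ intervals of positive length, with different actions. \qed

\end{document}
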